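# The Counting Power of Folklore Weisfeiler-Leman GNNs on Sparse Graphs Is Undecidable and Non-Local

Claude

*Autonomous unpublished manuscript*

## Abstract

The substructures that a graph neural network (GNN) can count are a standard measure of its expressive power. For the folklore Weisfeiler-Leman test FWL($k$) on arbitrary graphs, they are described by a decidable treewidth criterion. Molecules, however, have bounded degree, and efficient models such as the distance-restricted $d$-DRFWL(2) GNNs are designed for sparse inputs. We show that no decidable criterion exists for such inputs. For every $k\geqslant2$ and $\Delta\geqslant3$, it is undecidable whether FWL($k$) can count, or detect, a given connected pattern in unlabeled graphs of maximum degree at most $\Delta$. The same holds for $d$-DRFWL($k$) with any sufficiently large fixed $d$. We also test the principle behind distance restriction, that a local task needs only nearby tuples. We construct a pattern that FWL($k$) counts on these graphs, but that neither a distance-restricted version nor any fixed number of rounds can detect. Raising the order from $k$ to $k+1$ always recovers the counting power lost by restricting distances.

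## 1 Introduction

GNN architectures are often compared by the substructures they can count [1, 7]. For FWL($k$) this question appears settled. The test counts a pattern $F$ if and only if every homomorphic image of $F$ has treewidth at most $k$ [3, 4]. Similar criteria exist for other architectures [5], and an algorithm determines the homomorphism counting power of a large family of them [6].

These results concern counting on *all* graphs, whereas the motivating applications are sparse. Zhou, Feng, Wang and Zhang [1] exploit sparsity in $d$-DRFWL(2), which keeps only node pairs at distance at most $d$ and has linear cost per layer when degrees are bounded. Their guiding principle is that counting is a local task, so the restriction should preserve the power of FWL(2) to count patterns of diameter at most $d$.

A degree bound changes what can be counted. For example, FWL(2) cannot count 4-cliques in general [8], yet 1-DRFWL(2) counts them when degrees are at most 4. Indeed, the triangle counts of the edges at a node give the degree sequence of its neighborhood, and a graph with at most four nodes is determined by its degree sequence. This raises two questions. **Which substructures can these GNNs count on graphs of bounded degree? Does distance restriction preserve that power?**

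**Main contributions.** Fix any $k\geqslant2$ and any degree bound $\Delta\geqslant3$.

1. The first question is **undecidable**, for FWL($k$) and for $d$-DRFWL($k$) with any large enough fixed $d$. This holds for node-level counting, graph-level counting and detection (Theorem 4.1).
2. The second question has a **negative answer**. Some fixed pattern is counted by FWL($k$), but is not detected by $d$-DRFWL($k$) for any finite $d$, nor by any bounded number of rounds of FWL($k$) (Theorem 4.2).
3. The loss is **exactly one order** in the worst case. Every connected pattern counted by FWL($k$) is counted by a distance-restricted FWL($k+1$) (Theorem 4.3).

The first two results rest on one construction. It is a parity gadget that the test can read whenever it can tell the root of the gadget from certain nearby nodes, and that it cannot read when the surrounding graph is symmetric.

## 2 Preliminaries

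### 2.1 Notations

Let $\mathcal G_\Delta$ be the class of finite simple unlabeled graphs of maximum degree at most $\Delta$. A *pattern* is a connected graph in $\mathcal G_\Delta$. We write $C(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$, and $C(F,u,G)$ for the number of those that contain the node $u$. Let $[m]=\{1,\dots,m\}$. Throughout, $k\geqslant2$ and $\Delta\geqslant3$ are fixed.

### 2.2 FWL($k$) and $d$-DRFWL($k$) tests

The $d$-DRFWL($k$) test colors the $k$-tuples whose entries have pairwise distances at most $d$. The initial color is the matrix of these distances. Let $N_d(\mathbf u)$ be the set of nodes within distance $d$ of every entry of $\mathbf u$, and let $\mathbf u[j\to w]$ be $\mathbf u$ with its $j$-th entry replaced by $w$. The update is

$$W^{(i+1)}(\mathbf u)=\Big(W^{(i)}(\mathbf u),\ \{\!\!\{(W^{(i)}(\mathbf u[j\to w]))_{j\in[k]}:w\in N_d(\mathbf u)\}\!\!\}\Big).$$

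For $k=2$ this is the test of [1]. We regard FWL($k$) as the case $d=\infty$, in which the initial color records only equalities and adjacencies. We write $W(\mathbf u)=W(\mathbf v)$ if the colors agree in every round. Shorter tuples, including single nodes, are padded by repeating an entry. Two graphs are *distinguished* if their multisets of colors differ.

**Definition 2.1.** Let $G,H$ range over $\mathcal G_\Delta$. On this class, a test

- *node-level counts* $F$ if $W(u)=W(v)$ implies $C(F,u,G)=C(F,v,H)$;
- *graph-level counts* $F$ if it distinguishes $G$ and $H$ whenever $C(F,G)\ne C(F,H)$;
- *detects* $F$ if it distinguishes $G$ and $H$ whenever $C(F,G)>0=C(F,H)$.

Each property implies the next. A test and its class of GNNs have the same separating power (see [1, Appendix B.3]), so we state our results for the tests.

Our positive arguments use *local relations*. These are the binary relations on nodes defined by a fixed expression in equality and adjacency. The permitted operations are converse, union, intersection, difference and, for $j\geqslant1$, the counted composition

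$$R\circ_jS=\{(x,y):\text{at least $j$ nodes $z$ satisfy }xRz\text{ and }zSy\}.$$

We write $\circ$ for $\circ_1$. A set of nodes is *local* if its diagonal is a local relation.

**Lemma 2.2.**

(a) If $W(\mathbf u)=W(\mathbf v)$, there is a bijection $h:N_d(\mathbf u)\to N_d(\mathbf v)$ such that corresponding subtuples of $(\mathbf u,w)$ and $(\mathbf v,h(w))$ of length at most $k$ have equal colors.

(b) For each local relation $R$ and all large enough $d\leqslant\infty$, the color of a pair determines whether it belongs to $R$. Moreover, the color of a node determines the multiset of colors of its $R$-successors.

Our negative arguments use the *bijective game* on $G$ and $H$ [9, 10]. A position is a pair of tuples of equal length, initially empty. In each move, Spoiler deletes corresponding entries so that at most $k$ remain. Duplicator then chooses a bijection $h$ from the nodes of $G$ to those of $H$, and Spoiler appends some $w$ and $h(w)$. Duplicator survives as long as the position is a partial isomorphism. In the *$d$-local game*, with remaining position $(\mathbf u,\mathbf v)$, Spoiler must choose $w$ so that $w\in N_d(\mathbf u)$ or $h(w)\in N_d(\mathbf v)$.

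**Lemma 2.3.** If Duplicator can survive forever in the $d$-local game, then $d$-DRFWL($k$) does not distinguish the graphs. If she can survive $T+k$ moves of the unrestricted game, then $T$ rounds of FWL($k$) do not distinguish them.

Both lemmas are proved in Appendix A.

## 3 Parity structures

This section describes the construction. Its properties are proved in Appendix B.

### 3.1 Encoding structures as sparse graphs

A *structure* is a finite set of elements, each with a *sort*, together with partial functions called *arrows*. Each arrow $f$ has a *multiplicity* $\mu_f\in\{1,2\}$, and every element has either $0$ or $\mu_f$ preimages under $f$. The finite list of sorts, arrow names and multiplicities is the *signature*.

An *embedding* is an injection that preserves sorts and all instances $f(a)=b$. A *copy* is the image of the elements and instances under an embedding. The *profile* of an element consists of its sort, the names of the arrows leaving it, and the names of those entering it.

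**Proposition 3.1.** For each signature there are a computable map $\mathrm{Enc}$ from structures to $\mathcal G_\Delta$ and a map $\mathrm{Dec}$ from $\mathcal G_\Delta$ to structures with the following properties.

(a) $\mathrm{Enc}$ preserves connectedness, and $\mathrm{Dec}(\mathrm{Enc}(A))\cong A$. The copies of $\mathrm{Enc}(P)$ in $G$ correspond bijectively to the copies of $P$ in $\mathrm{Dec}(G)$.

(b) The elements of $\mathrm{Dec}(G)$ are nodes of $G$, and its sorts and arrows are local.

(c) The nodes of $\mathrm{Enc}(A)$ are pairs $(a,n)$ with $a\in A$, where the range of $n$ depends only on the profile of $a$. Nodes $(a,n)$ and $(b,n')$ can be adjacent only if $a=b$ or an arrow joins $a$ and $b$. Their adjacency is determined by these relationships, the profiles, and $n,n'$. For each profile, a local relation leads from an element $a$ with that profile in $A$ to exactly the nodes $(a,n)$, in every copy of $\mathrm{Enc}(A)$.

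By (c), we may play the game on structures, requiring Duplicator to preserve profiles and to preserve and reflect arrows. Her strategy transfers to the encodings through $(a,n)\mapsto(h(a),n)$.

### 3.2 The structures $A(B,\tau)$

Let $K$ be the complete graph on $2k+2$ *points*. Partition the points into *blocks*: $k$ pairs $S_1,\dots,S_k$ and two singletons $\{\alpha\},\{\beta\}$. Below, $p$, $e$ and $\theta$ denote a point, an edge and a triangle of $K$.

Let $m\geqslant2$. A *frame graph* $B$ is a finite connected loopless multigraph with at least one edge, properly edge-colored by $[m]$. We call its nodes *frames* and its edges *hinges*. If a frame $g$ has an $i$-hinge, its other end is $gs_i$. The *slot* $[g,i]$ is this hinge if it exists, and otherwise a placeholder private to $(g,i)$.

We use variables over $\mathbb F_2$: one variable $x^u_e$ for each slot $u$ and edge $e$, and one variable $y^{g,i}_\theta$ for each frame $g$, index $i<m$ and triangle $\theta$. Consider the equations

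$$\sum_{e\ni p}x^u_e=b^u_p,\tag{1}$$

$$x^{[g,i]}_e+x^{[g,i+1]}_e+\sum_{\theta\supset e}y^{g,i}_\theta=c^{g,i}_e.\tag{2}$$

A *twist* is a right-hand side $\tau=(b,c)$ that satisfies

$$\sum_{e\ni p}c^{g,i}_e=b^{[g,i]}_p+b^{[g,i+1]}_p\qquad\text{for all }g,i,p.\tag{3}$$

Summing (3) over $p$ shows that $\sum_pb^u_p$ is the same for all slots $u$. This value is the *parity* of $\tau$.

Variables and equations are grouped into *bags*, each with an *owner*.

- A frame $g$ owns a bag $X(g,p)$ for each point $p$. It contains all $x^{[g,i]}_e$ with $p\in e$ and all $y^{g,i}_\theta$ with $p\in\theta$. Its equations are (1) at $p$ for the slots of $g$, and (2) at $g$ for $e\ni p$. It *covers* $p$ at every slot of $g$.
- A hinge $u$ owns a bag $X(u,S)=\{x^u_e:e\cap S\ne\varnothing\}$ for each block $S$. Its equations are (1) at $u$ for $p\in S$. It covers $S$ at $u$.

For each owner $o$ and each subset $\sigma$ of one of its bags, there is a *cell* $(o,\sigma)$. Its elements are the triples $(o,\sigma,z)$, where $z$ is the restriction to $\sigma$ of a solution of the bag's equations. We identify $o$ with the only element of $(o,\varnothing)$.

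The structure $A(B,\tau)$ is the union of all cells. A sort records whether the owner is a frame or an $i$-hinge. It also records $\sigma$, with variables named $(i,e)$ or $(i,\theta)$ relative to the owner. There are three kinds of arrows, each named by its kind and the sorts it joins.

- **Restrictions** lead from $(o,\sigma)$ to $(o,\sigma\setminus\{x\})$ and forget one variable.
- **Merges** send $(g,\sigma,z)$ to $(u,\sigma,z)$, where $u$ is a hinge at $g$ and $\sigma\subseteq\{x^u_e:e\ni p\}$ for some $p$. They have multiplicity 2.
- **Ties** send the two frames of a hinge $u=[g,i]$ to the two elements of the cell $(u,\{x^u_{\alpha\beta}\})$. They have multiplicity 1. The frame $g$ goes to the value $\varepsilon(g,i)$, chosen arbitrarily subject to $\varepsilon(gs_i,i)=\varepsilon(g,i)+1$.

Lemma B.2 shows that this is well defined. It also shows that, up to isomorphisms fixing the frames, $A(B,\tau)$ depends only on the parity of $\tau$.

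In any structure of this signature, $gs_i$ denotes the other element with the same image as $g$ under the merge from frames to $i$-hinges. In $\mathrm{Dec}(G)$, each $s_i$ is thus a local partial involution.

### 3.3 When the parity is visible

A *rooted* frame graph has a distinguished frame at which all $m$ hinges are present. A *decoration* adds elements and arrows with new sorts and names. Among the old elements, its arrows may touch only frames. When decorations are used, the signature includes them.

**Proposition 3.2.** Let $B$ be rooted. The following holds for all large enough $d\leqslant\infty$ and all $G,H\in\mathcal G_\Delta$. Suppose that $a$ is the root of a copy of $A(B,\tau)$ in $\mathrm{Dec}(G)$, and that $a'$ is a node of $H$ with $W(a')=W(a)$. Then $a'$ is the root of a copy of some $A(B,\tau')$. If in addition $W(as_i)\ne W(a)$ for some $i$, then $\tau$ and $\tau'$ have the same parity.

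Now let $Q$ be a finite group generated by elements $s_1,\dots,s_m$ of order two, with Cayley graph $B_Q$. Fix a point $p_0$. Let $\tau_1$ be the odd twist with $c=0$ in which every $b^u$ is the indicator of $p_0$.

**Proposition 3.3.** Add to both $A(B_Q,0)$ and $A(B_Q,\tau_1)$ the same decoration, and call the results $A_0$ and $A_1$. Then $A_1$ contains no copy of any $A(B,0)$. If left multiplication on frames extends to an action of $Q$ by automorphisms of the decoration, then Duplicator can survive forever on $A_0$ and $A_1$.

We finally turn Proposition 3.2 into a counting criterion. A *route* is a word in the $s_i$, the arrows and their converses. A decoration of a rooted $A(B,0)$ is *$d$-readable* if two conditions hold.

1. Its elements can be partitioned into sets of constant profile, each with a route. In every copy, the walks from the root along that route end exactly in that set, one walk per element.
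2. For the root of any copy of any $A(B,\tau)$ in $\mathrm{Dec}(G)$, the color determines whether the copy extends to the decoration.

**Proposition 3.4.** There is a number $d_B$, depending only on the rooted frame graph $B$ and the signature, with the following property. Let $d_B\leqslant d\leqslant\infty$, and let $P$ be $A(B,0)$ with a $d$-readable decoration. Then at least one of the following holds.

(i) $d$-DRFWL($k$) node-level counts $\mathrm{Enc}(P)$ on $\mathcal G_\Delta$.

(ii) Some $G\in\mathcal G_\Delta$ has a nonempty node color class $\Omega$ that is permuted by every $s_i$. Every member of $\Omega$ is the root of a copy of some $A(B,\tau)$ with this decoration.

## 4 The counting power of FWL($k$) and $d$-DRFWL($k$) on sparse graphs

**Theorem 4.1.** For all $k\geqslant2$ and $\Delta\geqslant3$ there is a number $d_0$ such that no decidable set of patterns

- contains every pattern that $d$-DRFWL($k$) node-level counts on $\mathcal G_\Delta$ for all $d_0\leqslant d\leqslant\infty$, and
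- excludes every pattern that $d$-DRFWL($k$) fails to detect on $\mathcal G_\Delta$ for all $d\leqslant\infty$.

In particular, fix FWL($k$), or fix $d$-DRFWL($k$) with $d\geqslant d_0$. Each of the three properties in Definition 2.1 is then an undecidable property of $F$.

It follows that no computable function of $F$ bounds the size of a smallest pair of graphs in $\mathcal G_\Delta$ on which the test fails. Otherwise, exhaustive search would decide the problem.

The thresholds for $k$ and $\Delta$ are sharp. FWL(2) identifies every graph of maximum degree 2. The one-dimensional test WL(1) counts exactly the stars among connected patterns, by a covering argument as in [2]. If $F$ has a cycle, compare an $N$-fold cover of $F$ of large girth with $N$ copies of $F$. If $F$ is a tree but not a star, do the same after identifying two leaves at distance at least 3.

**Theorem 4.2.** For all $k\geqslant2$ and $\Delta\geqslant3$ there is a pattern $F$ that FWL($k$) node-level counts on $\mathcal G_\Delta$, and that has the following property. For all finite $d$ and $T$ there are $G,H\in\mathcal G_\Delta$ such that $G$ contains $F$, $H$ does not, and neither $d$-DRFWL($k$) nor $T$ rounds of FWL($k$) distinguish them.

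So the class of FWL($k$) GNNs counts $F$, although no single fixed-depth network in the class even detects it.

This cannot happen without a degree bound. There, the homomorphic images of a countable connected $F$ have treewidth at most $k$ [3] and diameter at most $\operatorname{diam}F$. The usual dynamic program then needs only nearby tuples and boundedly many rounds.

**Theorem 4.3.** If FWL($k$) graph-level counts a pattern $F$ on $\mathcal G_\Delta$, then $d$-DRFWL($k+1$) node-level counts $F$ on $\mathcal G_\Delta$ for every positive $d\geqslant2\operatorname{diam}F$.

The proofs are in Appendix C. The idea behind Theorems 4.1 and 4.2 is as follows. The pattern has even parity, and its frame graph traces the relators of a group presentation at the root. To fool the test, a graph must hide the parity, which forces the root to share its color with all neighboring frames. Equality of colors then propagates, so **the relators hold at every reachable frame, however far it lies outside the pattern**. A counterexample therefore contains a finite quotient of the group, and the existence of suitable finite quotients is undecidable. For Theorem 4.2, the relators force a cycle of odd length in every finite quotient. This cycle breaks the symmetry, but it can be too long for a restricted test to follow.

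## 5 Related works

**The counting power of GNNs.** Fürer [8] and Arvind et al. [2] asked which patterns the Weisfeiler-Leman tests count or detect, and Chen et al. [7] brought the question to GNNs. Neuen [3] and Lanzinger and Barceló [4] settled counting on the class of all graphs. Zhang et al. [5] obtained criteria for further architectures. Zhou and Zhang [6] gave an algorithm for the homomorphism counting power of a family of tests that includes $d$-DRFWL(2). Theorem 4.1 shows that the subgraph counting criterion has no effective counterpart at bounded degree.

**Undecidability for GNNs.** Satisfiability problems for several classes of GNNs are undecidable [15, 16]. Their input is a network or a formula. Here the architecture is fixed, and the input is one connected unlabeled graph.

**Sources of the techniques.** Equations (1) are the parity equations of Cai, Fürer and Immerman [9]. Moving a violated equation away from the pebbles follows their argument and that of Dawar and Richerby [11]. Our undecidable problem is due to Slobodskoi [12], in the form stated by Bridson and Wilton [13]. Theorem 4.2 uses the Baumslag-Solitar relation [14], and the familiar comparison of two cycles with one cycle of double length, which also separates the tests in [1]. The new ingredient is to tie one parity variable to a reflection of the surrounding graph, so that the number of pebbles needed depends on global symmetry.

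## 6 Conclusion and limitations

On graphs of bounded degree, no algorithm determines the counting power of FWL($k$), and a fixed pattern can require tuples of unbounded diameter. Our patterns are very large and do not resemble molecules, so the results leave room for complete answers on natural families such as cycles. The constant $d_0$ is also large. We do not know whether the counting power of 2-DRFWL(2) or 3-DRFWL(2) on $\mathcal G_\Delta$ is decidable.

## References

[1] J. Zhou, J. Feng, X. Wang, M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. NeurIPS 2023.

[2] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. *J. Comput. Syst. Sci.* 113, 2020.

[3] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011.

[4] M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. arXiv:2309.17053.

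[5] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. ICLR 2024.

[6] J. Zhou, M. Zhang. Fine-grained expressive power of Weisfeiler-Leman: a homomorphism counting perspective. arXiv:2410.03517.

[7] Z. Chen, L. Chen, S. Villar, J. Bruna. Can graph neural networks count substructures? NeurIPS 2020.

[8] M. Fürer. On the combinatorial power of the Weisfeiler-Lehman algorithm. CIAC 2017.

[9] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[10] L. Hella. Logical hierarchies in PTIME. *Inf. Comput.* 129, 1996.

[11] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007.

[12] A. M. Slobodskoi. Undecidability of the universal theory of finite groups. *Algebra i Logika* 20, 1981.

[13] M. R. Bridson, H. Wilton. The triviality problem for profinite completions. arXiv:1401.2273.

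[14] G. Baumslag, D. Solitar. Some two-generator one-relator non-Hopfian groups. *Bull. Amer. Math. Soc.* 68, 1962.

[15] M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. ICALP 2024.

[16] A. Soeteman, M. Benedikt, M. Grohe, B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.

## A Proofs of lemmas in Section 2

### A.1 Proof of Lemma 2.2

(a) By induction on rounds, permuting both tuples in the same way preserves equality of colors. Each round supplies a bijection $h$ that matches the colors of $\mathbf u[j\to w]$ and $\mathbf v[j\to h(w)]$ for all $j$ and $w$. One bijection occurs for infinitely many rounds, and so it works for all of them.

For $w=u_i$, the initial colors force $h(w)=v_i$. Hence overwriting one entry by another also preserves equality of colors. These operations produce all the required subtuples.

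(b) We use induction on the expression. Every local relation contains only pairs at bounded distance. Equality, adjacency, converse and the Boolean operations are immediate. For $R\circ_jS$ and large $d$, all witnesses $z$ for $(x,y)$ lie in $N_d(x,y)$, and the bijection of (a) matches witnesses with witnesses. The second statement follows by applying (a) to a single node. ∎

### A.2 Proof of Lemma 2.3

Call a position *winning* if Duplicator can survive forever from it. Winning positions preserve distances up to $d$. Indeed, let $(x,x')\mapsto(y,y')$ be winning, with $1\leqslant\operatorname{dist}(x,x')\leqslant d$. Spoiler may pick the neighbor of $x$ on a shortest path to $x'$. Induction on the distance gives $\operatorname{dist}(y,y')\leqslant\operatorname{dist}(x,x')$, and the converse is symmetric.

So at a winning position $(\mathbf u,\mathbf v)$, Duplicator's bijection maps $N_d(\mathbf u)$ onto $N_d(\mathbf v)$. Induction on $i$ now shows that $W^{(i)}(\mathbf u)=W^{(i)}(\mathbf v)$ at every winning position of colored tuples. The first $k$ moves, played without deletions, match the colored tuples of the two graphs bijectively.

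In the unrestricted game, the same induction uses one move per round. This proves the second statement. ∎

## B Proofs of propositions in Section 3

### B.1 Proof of Proposition 3.1

**Edge colors.** A *bead* is an induced copy of $K_{\Delta+1}$ minus an edge. Its two nonadjacent nodes are its *ends*. In $G\in\mathcal G_\Delta$, only the ends can have neighbors outside the bead. Each has at most one, through an edge that lies in no triangle. Every edge inside a bead lies in a triangle, so distinct beads are disjoint.

Call the nodes outside beads *junctions*. A *cable of length $j$* is a chain of $j$ beads, joined end to end by edges, whose two outer ends are adjacent to junctions. Let $G^\circ$ be the multigraph on the junctions with an edge of color $j$ for each cable of length $j$. Its maximum degree is at most $\Delta$.

A node is a non-end node of a bead exactly when it has $\Delta-1$ common neighbors with each of $\Delta-2$ of its neighbors, and $\Delta-2$ common neighbors with each of two others. Thus beads, junctions and cables of each fixed length are described by local relations.

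Let $M$ be a loopless edge-colored multigraph with all degrees between 2 and $\Delta$, and replace its edges by cables. An embedding of the result into $G$ maps beads to beads, since all their nodes already have degree $\Delta$. It maps nodes of $M$ to junctions, since each image has two edges lying in no triangle. So the copies of this graph in $G$ correspond to the copies of $M$ in $G^\circ$.

**Tiles.** For each sort we build a multigraph called its *tile*. For every arrow $f$, the tile has one *out-port* and $\Delta-\mu_f$ *in-ports*. Add a dummy port if needed to make the number $n$ of ports even. Take a cycle of length $n(\Delta-1)$ and join each port to its own $\Delta-1$ cycle nodes. Add $\Delta-3$ parallel edges along each edge of a perfect matching of the cycle. Cycle nodes now have degree $\Delta$, and ports have degree $\Delta-1$. Give all edges of all tiles distinct colors greater than 1. In each tile, choose a cycle node as the *anchor*.

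We claim that two embeddings of tiles into $G^\circ$ whose images meet are identical. At a common node they share an edge, because $2(\Delta-1)>\Delta$. So they embed the same tile, and one end of this edge is the image of a cycle node $v$ under the first embedding. That end carries exactly the colors of $v$. No other tile node has all its colors among these, since every tile node has two distinct neighbors. The embeddings therefore agree on $v$, hence on all edges at $v$, and, by following the cycle, everywhere.

Each tile node is reached from the anchor by a fixed word of colors that passes through cycle nodes only. A junction is an anchor exactly when these words lead from it to unique and distinct junctions that are joined as in the tile. This is a local condition.

**Arrows.** To form $\mathrm{Enc}(A)$, take one tile per element. Whenever $b$ has $f$-preimages, add a *connector* node. Join it by edges of color 1 to the $f$-out-ports of the $\mu_f$ preimages and to the $f$-in-ports of $b$. Then replace all edges by cables.

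The elements of $\mathrm{Dec}(G)$ are the anchors of the tile copies in $G^\circ$. Its arrows are given by the junctions that are attached to ports in the manner of a connector. A port has at most one edge outside its tile. So these arrows are partial functions with $0$ or $\mu_f$ preimages per element, and they are local. Tile copies are disjoint and contain no connectors, which gives (a) and (b).

For (c), assign to each element its tile with the tile's cables, the cables at its ports, and the connectors attached to its in-ports. ∎

### B.2 Linear algebra of twists

Let $D$ map an assignment of the variables to the left-hand sides of (1) and (2). Every $D\xi$ is an even twist. Let $L=\ker D$, and let $L_\sigma$ be its restriction to $\sigma$. We identify vectors over $\mathbb F_2$ with their supports.

**Lemma B.1.** Let $\mathcal X$ be a set of bags, and let $Z_u$ be the set of points they cover at the slot $u$. Let $\tau=(b,c)$ be a twist that is zero on the equations of these bags. For each slot $u$, let $x^u$ be a set of edges of $K-Z_u$ whose set of odd-degree points is $b^u$. Then the $x^u$ extend to an assignment $\xi$ that satisfies $D\xi=\tau$ and vanishes on every bag in $\mathcal X$.

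*Proof.* Let $Z_g=\{p:X(g,p)\in\mathcal X\}$. The edge set $c^{g,i}+x^{[g,i]}+x^{[g,i+1]}$ avoids $Z_g$, and it has even degrees by (3). It is therefore a sum of triangles of the complete graph $K-Z_g$. Take these triangles as $y^{g,i}$. ∎

For a map $\rho$ from slots to points, define an odd twist $\tau_\rho$ as follows. Put $b^u=\{\rho(u)\}$. Let $c^{g,i}$ be the edge joining $\rho([g,i])$ and $\rho([g,i+1])$, or zero if these points coincide. A bag is *$\rho$-safe* if it does not cover $\rho(u)$ at any slot $u$. The twist $\tau_\rho$ is zero on the equations of every $\rho$-safe bag.

**Lemma B.2.**

(a) Two twists of equal parity differ by some $D\xi$ with $\xi$ zero on all $x^u_{\alpha\beta}$.

(b) For each bag $X$, the solution space of its homogeneous equations is $L_X$.

(c) Each cell $(o,\sigma)$ is a coset of $L_\sigma$, independent of the bag used to define it. Cells joined by a merge have the same coset.

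*Proof.* (a) The graph $K$ without the edge $\alpha\beta$ is connected. So it contains an edge set with any prescribed even set of odd-degree points. Apply Lemma B.1 with $\mathcal X=\varnothing$.

(b) Extend a homogeneous solution on $X$ by zero to an assignment $\xi_0$. Lemma B.1 with $\mathcal X=\{X\}$ and $\tau=D\xi_0$ gives an assignment $\xi$. Then $\xi_0+\xi\in L$ extends the given solution. The other inclusion is clear.

(c) By (b), it suffices to solve the equations of any two bags simultaneously. If $\tau$ is even, (a) gives a solution of all equations. If $\tau$ is odd, choose $\rho$ so that both bags are $\rho$-safe, and solve $D\xi=\tau+\tau_\rho$. Such a $\rho$ exists because two bags cover at most four points. ∎

By (b), $L_\sigma$ depends only on the sort. Hence a restriction arrow has the fixed multiplicity $|L_\sigma|/|L_{\sigma\setminus\{x\}}|\in\{1,2\}$. Every variable takes both values on $L$: we may take $x^u$ to be any triangle in Lemma B.1, and the $y$-variables of a bag can be chosen freely in (b). Finally, translation by the assignment in (a) is an isomorphism between the two structures that fixes all frames.

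### B.3 Proof of Proposition 3.2

**Recognizing a copy up to its twist.** For each cell $C=(o,\sigma)$ fix a route $R_C$. It follows a path of $B$ from the root to $o$, using a final merge if $o$ is a hinge. It then follows converses of restrictions from $\varnothing$ up to $\sigma$. Write $R_C(a)$ for the set reached from $a$.

The *home* of a variable $x$ is the cell $(u,\{x\})$ if $x$ belongs to a hinge $u$. Otherwise it is the unique cell $(g,\{x\})$. From each cell containing $x$, fix a sequence $\kappa_x$ of restrictions and merges leading to this home. Consider the following conditions on $a$.

1. The sets $R_C(a)$ are pairwise disjoint. Each has $|L_\sigma|$ elements, all of the sort of $C$.
2. Each arrow leading from $C$ to $C'$ in $A(B,0)$ is defined on $R_C(a)$ and maps it into $R_{C'}(a)$.
3. Any two sequences of restrictions and merges leading from $C$ to the same cell agree on $R_C(a)$.
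4. For distinct $z,z'\in R_C(a)$, the set $\{x\in\sigma:\kappa_x(z)\ne\kappa_x(z')\}$ is a nonzero vector of $L_\sigma$.

These conditions define a local set. For the first three, this follows directly from the permitted operations. For the fourth, the violating pairs within $R_C^{-1}\circ R_C$ form a local relation $V$, and the condition says that $(a,a)\notin R_C\circ V\circ R_C^{-1}$.

Suppose that $a$ is the root of a copy of $A(B,\tau)$. Along each route, the copy already contains all the preimages that the multiplicities allow. So $R_C(a)$ is the image of $C$, and the conditions hold.

Conversely, suppose that the conditions hold. Label the two elements of each home by 0 and 1, following $\varepsilon$ where there are ties. By conditions 1 and 4, the maps $\kappa_x$ identify $R_C(a)$ with a coset of $L_\sigma$. By conditions 2 and 3, restrictions and merges act on these cosets as projections and identities. They map cosets onto cosets, because they do so for the spaces $L_\sigma$.

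The left-hand side of an equation vanishes on $L$, so it is constant on each coset that contains all its variables. Restricting to those variables, and merging if necessary, shows that the constant is the same in all these cells. The constants form a right-hand side $\tau'$. It satisfies (3), because the coset of $X(g,p)$ is nonempty. By Lemma B.2(b), the coset of each bag is the full solution set of its equations. Thus $a$ is the root of a copy of $A(B,\tau')$.

The first statement of the proposition now follows from Lemma 2.2(b).

**Reading the parity.** Suppose that $W(as_i)\ne W(a)$, and let $u$ be the $i$-hinge at the root. Choose an assignment of $x^u$ that satisfies (1) at all points other than $\alpha$ and $\beta$. It gives elements $z_j$ of the cells $(u,X(u,S_j))$, for $j\in[k]$.

For $p\in\{\alpha,\beta\}$, exactly one element $z_p$ of the cell $(u,X(u,\{p\}))$ agrees with all the $z_j$ on shared variables. Let $g_p\in\{a,as_i\}$ be the frame tied to the value of $x^u_{\alpha\beta}$ in $z_p$. Adding the equations (1) shows that the parity is the sum of these two values. Therefore

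$$\tau\text{ is even}\iff g_\alpha=g_\beta\iff W(g_\alpha)=W(g_\beta).\tag{4}$$

Take $d$ larger than the diameter of the encoded copy. Applying Lemma 2.2(a) $k$ times gives nodes $z'_1,\dots,z'_k$ of $H$ with

$$W(z_1,\dots,z_k)=W(z'_1,\dots,z'_k),\qquad W(a,z_j)=W(a',z'_j)\quad(j\in[k]).$$

The routes $R_C$ are local, and so is agreement on a variable. Hence the $z'_j$ lie in the corresponding cells of the copy at $a'$ and agree on shared variables.

Now apply Lemma 2.2(a) to these two $k$-tuples, and let $z'_p$ be the image of $z_p$. It has the color of $z_p$ and agrees with every $z'_j$. The restrictions on the route of its intended cell lead from it to the hinge that owns $z'_1$, so it lies in that cell. Let $g'_p$ be the frame tied to its value of $x^u_{\alpha\beta}$. This frame is obtained from $z'_p$ by a local partial function, so $W(g'_p)=W(g_p)$.

Finally, $W(a's_i)=W(as_i)\ne W(a')$, so (4) also holds in $H$. The two parities agree. ∎

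### B.4 Proof of Proposition 3.3

Suppose that $A(B,0)$ embeds in $A_1$, and take a hinge $u$ of $B$. The images of the zero elements of the cells $(u,X(u,S))$ have a common owner and agree on shared variables. They solve all equations (1) at that owner. These equations sum to $0=1$, a contradiction.

**States.** Assign to each cell a bag of its owner that contains it, in a way that depends only on its sort. Duplicator maintains a *state* $(\gamma,\xi,\rho)$, where $\gamma\in Q$, $\xi$ is an assignment, and $\rho$ maps slots to points. We require

$$D\xi=\tau_1+\tau_\rho,\qquad \xi\big(x^{[g,i]}_{\alpha\beta}\big)=\varepsilon(g,i)+\varepsilon(\gamma g,i)\quad\text{for all }g,i.\tag{5}$$

The last right-hand side is the same for both ends of a hinge. Initially $\gamma=1$, $\xi=0$ and $\rho\equiv p_0$.

Call a cell *safe* if its bag is $\rho$-safe. On safe cells of $A_0$, define $\Phi$ by translating by $\xi$ and then replacing the owner $o$ by $\gamma o$, keeping the relative names of the variables. On the decoration, let $\Phi$ be the action of $\gamma$.

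The twist $\tau_1$ is invariant under $Q$. By the first part of (5), $\Phi$ therefore maps each safe cell $C$ bijectively onto the cell $\gamma C$ of $A_1$. It preserves profiles. It preserves and reflects restrictions, merges and decoration arrows, and, by the second part of (5), ties as well. So Duplicator survives as long as the position is a restriction of $\Phi$.

**A move.** Suppose that at most $k$ entries remain. Let $\mathcal X$ be the set of their bags, and let $Z_u$ be as in Lemma B.1. Decoration elements contribute no bag. For each cell $C$ we construct a state $(\gamma_C,\xi+\delta,\rho_C)$ in which $C$ is safe, and whose map $\Phi_C$ agrees with $\Phi$ on the remaining entries.

In all cases, $\rho_C(u)$ avoids $Z_u$ and the points covered at $u$ by the bag of $C$. Such a point exists: there are only $k$ pair blocks, so $k+1$ bags cover at most $2k+1$ points at a slot. We obtain $\delta$ by applying Lemma B.1 to $\mathcal X$ and $\tau_\rho+\tau_{\rho_C}$. It remains to specify $\gamma_C$ and the edge sets $x^u$.

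*Case 1: every $Z_u$ has fewer than $2k$ points.* Then $K-Z_u$ has at least three points, and it stays connected without the edge $\alpha\beta$. Let $x^u$ be a path in it from $\rho(u)$ to $\rho_C(u)$ that avoids this edge. Put $\gamma_C=\gamma$.

*Case 2: $|Z_u|=2k$ for some hinge $u=[g,i]$.* Then the $k$ entries lie in the $k$ pair bags of $u$. So $\rho(u)\in\{\alpha,\beta\}$, and nothing is covered at any other slot. Let $\mathcal C$ be the set of cells whose bag covers $\rho(u)$ at $u$.

For $C\notin\mathcal C$, put $\rho_C(u)=\rho(u)$, $x^u=0$ and $\gamma_C=\gamma$. Treat the other slots as in Case 1.

For $C\in\mathcal C$, the bag of $C$ covers only $\rho(u)$ at $u$. Let $\rho_C(u)$ be the other point of $\{\alpha,\beta\}$, and put

$$x^u=\{\alpha\beta\},\qquad\gamma_C=\gamma\cdot gs_ig^{-1}.$$

Left multiplication by $gs_ig^{-1}$ fixes the hinge $u$ and swaps its two frames. So both sides of the second part of (5) change by 1 at $u$. The images of the remaining entries do not change, since they are all owned by $u$. At each other slot $v$, let $x^v$ be a path from $\rho(v)$ to $\rho_C(v)$. Add a triangle through $\alpha\beta$ to it if (5) requires this.

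Duplicator plays $\Phi_C$ on each cell $C$ and $\Phi$ on the decoration. The set $\mathcal C$ is invariant under $gs_ig^{-1}$, so in both cases $C\mapsto\gamma_CC$ permutes the cells. Her map is therefore a bijection. If Spoiler picks an element of $C$, she adopts the state constructed for $C$. If he picks a decoration element, she keeps her state. ∎

### B.5 Proof of Proposition 3.4

Choose $d_B$ large enough for Proposition 3.2. Also choose it large enough for Lemma 2.2(b) to apply to the sorts, the arrows, the $s_i$, the relations of Proposition 3.1(c), and their converses.

Suppose that (ii) fails, and let $a$ be the root of a copy of $P$ in some $\mathrm{Dec}(G)$. If $W(as_i)=W(a)$ for all $i$, then Lemma 2.2(b) shows that every $s_i$ permutes the color class of $a$ in $G$. By Proposition 3.2 and readability, this class would satisfy (ii). Hence $W(as_i)\ne W(a)$ for some $i$.

By Proposition 3.2 and readability again, every node with the color of $a$, in any graph of $\mathcal G_\Delta$, is the root of a copy of $P$. So being such a root is determined by color.

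A root determines its copy through the routes. Each copy has the same number $\nu$ of roots, namely the size of the orbit of the root under $\operatorname{Aut}(P)$. Thus $\nu\cdot C(\mathrm{Enc}(P),u,G)$ is the number of roots whose copy contains $u$.

This number counts certain walks ending at $u$. They start at a root, follow the route of a cell or a decoration set, and finish with the corresponding relation of Proposition 3.1(c). By Lemma 2.2(b) and induction on the length of the route, their number is determined by $W(u)$. This proves (i). ∎

## C Proofs of theorems in Section 4

If $B$ is a subgraph of $B_Q$, we choose $\varepsilon$ on $B_Q$ to extend its values on $B$. Then $A(B_Q,0)$ contains $A(B,0)$.

### C.1 Proof of Theorem 4.1

We use the following result of Slobodskoi [12], as stated in [13, Theorem 2.1].

> There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word in the generators has trivial image in every finite quotient of $\Gamma$.

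**Passing to involutions.** Rewrite the $j$-th generator of $\Gamma$ as $s_{2j-1}s_{2j}$ and its inverse as $s_{2j}s_{2j-1}$. This fixes $m$. Let $w=s_{i_1}\cdots s_{i_n}$ be a nonempty rewritten input word, and let $w_j$ be its prefix of length $j$.

Involutions of a finite set that satisfy the rewritten relators yield a finite quotient of $\Gamma$. Conversely, suppose that the word survives in a finite quotient, viewed as a permutation group. Every permutation is a product of two permutations of order at most two. Factor each generator in this way, and multiply each factor by the generator of an extra direct factor $\mathbb Z_2$. We obtain a finite group $Q$, generated by $m$ elements of order two, in which the rewritten relators hold and $w\ne1$.

Let $\mathcal B$ be the set of rooted frame graphs in which each rewritten relator traces a closed walk from the root, and each hinge is at the root or on such a walk. This set is finite and independent of $w$.

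**Towers.** We express $w\ne1$ by a decoration that can be checked with a fixed $d$. It uses arrows $\downarrow$, $\sigma_1,\dots,\sigma_m$, $\lambda$ and $\mathrm{next}$, all of multiplicity 1, and sorts *level*, *marker* and *end*.

A *tower for $w$* has disjoint levels $1,\dots,n$. Level $j$ consists of the elements

$$v_j,\qquad\sigma_i(v_j)\ \ (i\in[m]),\qquad\lambda(v_j),\qquad\sigma_{i_{j+1}}(\lambda(v_j))\ \ (\text{if }j<n),$$

which need not be distinct. At level 0, we read $v_0$ as the root, $\sigma_i$ as $s_i$, and $\lambda$ as the identity. We require $\lambda(v_n)\ne v_n$ and, for $j\in[n]$ and $i\in[m]$,

$${\downarrow}v_j=v_{j-1},\qquad{\downarrow}\sigma_i(v_j)=\sigma_i(v_{j-1}),\qquad{\downarrow}\lambda(v_j)=\sigma_{i_j}(\lambda(v_{j-1})).\tag{6}$$

In addition, each element of level $j$ starts a private $\mathrm{next}$-chain of $j$ markers followed by an end. There are no other elements or arrow instances.

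Let $\mathcal F_w$ be the set of patterns $\mathrm{Enc}(P)$, where $P$ is $A(B,0)$ with a tower for $w$ and $B\in\mathcal B$. This set is finite and computable from $w$. The signature does not depend on $w$.

**Towers are readable.** Every tower element is reached from the root by injective partial functions and their inverses. This gives the first condition of readability, with singleton sets. It also shows that the color of a root determines whether each prescribed element exists and, if it does, its color. In particular, the color determines whether the chains have the right form.

If the chains have the right form, elements of different levels are distinct, because their chains reach an end after different numbers of steps. Chains of distinct level elements are disjoint, because $\mathrm{next}$ is injective. It remains to check (6) and the coincidences within each level. For level $j$, this is membership of $v_j$ in one of finitely many local sets, and the list of these sets is independent of $w$.

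So there is a number $d_0\geqslant\max_{B\in\mathcal B}d_B$, independent of $w$, such that every tower is $d$-readable for all $d_0\leqslant d\leqslant\infty$.

**Suppose that $w$ is trivial in every finite quotient.** Take a pattern in $\mathcal F_w$ and $d\geqslant d_0$, and assume alternative (ii) of Proposition 3.4. Every $g\in\Omega$ is a root, so the $s_i$ satisfy the rewritten relators on the finite set $\Omega$.

Let $v_j(g)$ be the element $v_j$ of the tower at $g$. Since $\downarrow$ is injective, (6) gives by induction on $j$

$$\sigma_i(v_j(g))=v_j(gs_i),\qquad\lambda(v_j(g))=v_j(gw_j)\qquad\text{for all }g\in\Omega.$$

As $\lambda(v_n(g))\ne v_n(g)$, we get $gw\ne g$, a contradiction. So every pattern in $\mathcal F_w$ is node-level counted for all $d_0\leqslant d\leqslant\infty$.

**Suppose that $w$ survives in a finite quotient.** Take $Q$ as above. Decorate with elements $(g,j)\in Q\times[n]$, their chains, and the arrows

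$${\downarrow}(g,j)=(g,j-1),\qquad\sigma_i(g,j)=(gs_i,j),\qquad\lambda(g,j)=(gw_j,j),$$

where $(g,0)$ is the frame $g$. Left multiplication acts on this decoration by automorphisms.

The generators and relators trace some $B\in\mathcal B$ from the identity, and the elements $v_j=(1,j)$ span a tower for $w$. So $\mathrm{Enc}(A_0)$ contains some $F\in\mathcal F_w$. By Propositions 3.1 and 3.3 and Lemma 2.3, $\mathrm{Enc}(A_1)$ does not contain $F$, and no $d$-DRFWL($k$) with $d\leqslant\infty$ distinguishes the two graphs.

A decidable set as in the theorem would therefore contain all of $\mathcal F_w$ exactly when $w$ is trivial in every finite quotient. This contradicts Slobodskoi's theorem. ∎

### C.2 Proof of Theorem 4.2

**The pattern.** Let $m=5$, and let $\ell$ be an odd prime. In $\mathrm{PGL}_2(\mathbb F_\ell)\times\mathbb Z_2$, let $s_1,\dots,s_4$ be the maps

$$x\mapsto-x,\qquad x\mapsto1-x,\qquad x\mapsto1/x,\qquad x\mapsto2/x$$

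in the first factor, and let $r=s_5$ generate the second factor. These elements generate a group $Q_\ell$. Let $\chi:Q_\ell\to\mathbb F_2$ be the second projection. Composing from left to right, $t=s_1s_2$ is $x\mapsto x+1$ and $q=s_3s_4$ is $x\mapsto2x$. Hence $t$ has order $\ell$, and

$$tq=qt^2,\qquad tr=rt.\tag{7}$$

Let $B$ be the subgraph of the Cayley graph traced from the identity by the five generators and the four words in (7). It is the same for all large $\ell$, since finitely many distinct elements of $\mathrm{PGL}_2(\mathbb Z[1/2])$ stay distinct modulo large primes.

Decorate the Cayley graph with a *fiber* $\{\langle g,0\rangle,\langle g,1\rangle\}$ over each frame $g$, and with the arrows

$$\pi\langle g,z\rangle=g,\qquad\hat r\langle g,z\rangle=\langle gr,z\rangle,\qquad\hat t\langle g,z\rangle=\langle gt,z+\chi(g)\rangle.$$

Here $\pi$ has multiplicity 2 and the others have multiplicity 1. This defines $A_0$ and $A_1$.

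Let $P$ be $A(B,0)$ together with the fibers over $1,t,r,tr$. We keep $\pi$ on all four fibers, $\hat t$ on those over $1$ and $r$, and $\hat r$ on those over $1$ and $t$. Put $F=\mathrm{Enc}(P)$. Then $G=\mathrm{Enc}(A_0)$ contains $F$, and $H=\mathrm{Enc}(A_1)$ does not.

**FWL($k$) counts $F$.** Each fiber is reached by a word in the $s_i$ followed by $\pi^{-1}$. A copy of $A(B,\tau)$ extends to the decoration exactly when three conditions hold:

- the four fibers exist;
- the prescribed arrows are defined and map them into the right fibers;
- $\hat r\hat t$ and $\hat t\hat r$ disagree on the fiber of the root.

These conditions are local, so the decoration is $\infty$-readable.

Assume alternative (ii) of Proposition 3.4 with $d=\infty$. Then (7) holds on $\Omega$. The permutation $t$ of $\Omega$ is conjugate to its square, so its order $N$ is odd.

The arrows $\hat t$ and $\hat r$ permute the union of the fibers over $\Omega$. They commute with the map $\zeta$ that swaps each fiber, and they satisfy $\hat r\hat t=\zeta\hat t\hat r$. Since $N$ is odd,

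$$\hat r\,\hat t^N=\zeta\,\hat t^N\hat r.$$

So $\hat t^N$ fixes the fiber over $g$ pointwise if and only if it swaps the fiber over $gr$. For this $N$, the frames whose fiber is fixed pointwise by $\hat t^N$ form a local set. Thus FWL($k$) gives $g$ and $gr$ different colors, although both lie in $\Omega$. This contradiction proves alternative (i).

**The restricted tests fail.** We extend the strategy of Appendix B.4 to the fibers. Call a coset of $\langle r\rangle$ a *rung*, and a left coset of $\langle t,r\rangle$ a *ladder*. Right multiplication by $t$ arranges the $\ell$ rungs of each ladder in a cycle.

The state now also includes one *cut* step on each of these cycles, and a function $\eta:Q_\ell\to\mathbb F_2$ that is constant on rungs. We require

$$\eta(gt)=\eta(g)+\chi(\gamma)$$

at every step other than a cut. Put $\Phi\langle g,z\rangle=\langle\gamma g,z+\eta(g)\rangle$. This map preserves and reflects $\pi$ and $\hat r$. It does the same for $\hat t$, except possibly across a cut.

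The rungs whose fibers contain entries of the position divide each cycle into arcs. A cycle with at most one such rung is a single arc of length $\ell$. Duplicator survives as long as each cut lies in an arc of length greater than 1.

She can move a cut within its arc by changing $\eta$ only on interior rungs of the arc. For each fiber over such a rung, she moves the cut into the longer of the two parts into which that rung splits the arc. She plays the resulting map on that fiber, and adopts the resulting state if Spoiler picks from it. On all other fibers she plays $\Phi$. Her map is still a bijection, since the fiber over $g$ always goes to the fiber over $\gamma g$.

The element $\gamma$ changes only in Case 2, when no entry lies in a fiber. She can then choose $\eta$ afresh. Deleting entries only merges arcs.

After $j$ moves, every arc containing a cut has length at least $\ell/2^j$. So she survives $T+k$ moves if $\ell>2^{T+k}$.

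Now consider the $d$-local game on $G$ and $H$. Let $J$ be the set of $j\in[\ell-1]$ such that $t^j$ or $t^jr$ is a product of at most $2d$ generators. It is closed under $j\mapsto\ell-j$, and $|J|\leqslant6^{2d}$. So $J$ misses an interval $(M,2M]$, where $M=2^i$ for some $0\leqslant i\leqslant6^{2d}$. Take $\ell>2^{6^{2d}+1}$, so that $\ell>2M$.

Locate each element at a frame: its owner, an end of its owner, or the frame below its fiber. An arrow changes the location by a product of at most two generators. Suppose that Spoiler legally picks a node belonging to a fiber over $g'$, while an entry belongs to a fiber over $g$. The two nodes are within distance $d$ in $G$, or their images are within distance $d$ in $H$. In either case, Proposition 3.1(c) shows that

$$g^{-1}g'=(\gamma g)^{-1}(\gamma g')$$

is a product of at most $2d$ generators.

Consequently, whenever a legal move splits an arc in two, both parts have lengths in $J$. If the arc was longer than $2M$, its longer part is longer than $M$, and therefore longer than $2M$. So every cut stays in an arc longer than $2M$, and Duplicator survives forever.

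Choosing $\ell$ large enough for both $d$ and $T$ and applying Lemma 2.3 completes the proof. ∎

### C.3 Proof of Theorem 4.3

Let $u\in G$ and $v\in H$ have the same $d$-DRFWL($k+1$) color. Let $G_u$ and $H_v$ be the subgraphs induced by their balls of radius $\operatorname{diam}F$. In the order-$k$ game on $G_u$ and $H_v$, Duplicator maintains $W(u,\mathbf x)=W(v,\mathbf y)$ for the remaining position $(\mathbf x,\mathbf y)$.

Lemma 2.2(a), applied at order $k+1$, gives a bijection $N_d(u,\mathbf x)\to N_d(v,\mathbf y)$. These sets contain the two balls, and the bijection preserves the distance to the center. It therefore restricts to a bijection of the balls that sends $u$ to $v$. By the same lemma, this bijection preserves equalities and adjacencies with the position, and it maintains the invariant after Spoiler's next deletion.

So FWL($k$) distinguishes neither $G_u$ from $H_v$ nor $G_u-u$ from $H_v-v$. All four graphs lie in $\mathcal G_\Delta$, and hence

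$$C(F,u,G)=C(F,G_u)-C(F,G_u-u)=C(F,H_v)-C(F,H_v-v)=C(F,v,H).\qquad∎$$
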